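# Rational Recurrences across Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational recurrences are usually built over one of two semirings, the real and the max-plus. We ask when one kind can stand in for the other if a feedforward decoder is allowed to help. We show that a max-plus score can be decoded from a real rational recurrence if and only if it is *finitely ambiguous*. The real recurrence may have any size, and the decoder may be any semialgebraic function, such as a network of ReLUs, thresholds, products and normalizations. Finite ambiguity, a condition on paths, is therefore the same as being algebraic over the real rational series. In the other direction, a real score can be decoded from a max-plus recurrence by a ReLU network only if it is a weighted count of regular events. For the two-state unit behind many neural models, we give a complete answer that also covers decoders using exponentials and logarithms.

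## 1 Introduction

Peng et al. (2018) call a recurrence **rational** when each coordinate of its state is the score of a weighted finite-state automaton (WFSA). They propose changing the semiring as a way of designing architectures, and compare one automaton over the real and max-plus semirings. The real version usually does better in their experiments. This raises a question: *what does the max-plus semiring compute that a real recurrence cannot?*

A fair comparison must include the feedforward network that reads the state. For instance, $\max(|w|_a,|w|_b)$ is not the score of any real WFSA, yet it is recovered from two real scores with one ReLU. The usual tool for proving non-rationality, the rank of the Hankel matrix, says nothing once such a decoder is present.

We show that this example is essentially the only kind of simulation there is. If a semialgebraic decoder recovers a max-plus score from a real recurrence, then the score is a maximum of finitely many unambiguous scores (§3). Neither automaton is restricted in shape or in its weights. We also settle the opposite direction for piecewise affine decoders, and apply the results to existing models (§4). The longer proofs are in the appendices.

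## 2 Background: Ambiguity and Tallies

All alphabets are finite. WFSAs have no $\varepsilon$-transitions, and we ignore their scores on the empty string. The score function of a real WFSA is a **real rational series**. These series form a ring under pointwise operations, which contains the indicators of regular languages (Berstel and Reutenauer, 2011).

In a max-plus WFSA, the score $\mathrm{wt}(\pi)$ of a path is the sum of its initial, transition and final weights. The path is *accepting* if this sum is finite. A string receives the best score of a path that it labels. The strings with finite score form a regular language, the *support*.

**Definition 1** (ambiguity). A max-plus WFSA is *$k$-ambiguous* if every string labels at most $k$ accepting paths, and *unambiguous* if this holds with $k=1$. A score function is **finitely ambiguous** if some $k$-ambiguous WFSA computes it, for some $k$.

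**Definition 2** (tally). A **tally** is a function $\Sigma^*\to\mathbb R$ computed by an unambiguous max-plus WFSA.

Examples are $|w|_a-|w|_b$ and the length of the last block of $a$'s. We use four standard facts.

- **(F1)** Tallies form a vector space and grow as $O(|w|)$. They are closed under definition by cases over regular languages, and under precomposition with finite-state string functions. Finitely many tallies can be computed on one common unambiguous automaton.
- **(F2)** Given a regular set of accepting paths, keeping the lexicographically first path for each label leaves a regular set. This yields an unambiguous WFSA.
- **(F3)** Tallies are real rational series, by the expectation semiring construction (Eisner, 2002).
- **(F4)** A finitely ambiguous score is, on its support, a maximum of finitely many tallies (Weber, 1994; Klimann et al., 2004, §4).

## 3 Decoding across Semirings

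We first give an example (§3.1), and then the main results (§3.2).

### 3.1 A Motivating Example

**Example 3.** Let $\phi(a)=1$ and $\phi(b)=-1$. Starting from zero, compare
$$c_t=\mathrm{ReLU}\Big(\sum_{i\le t}\phi(x_i)\Big),\qquad c'_t=\mathrm{ReLU}\big(c'_{t-1}+\phi(x_t)\big).$$

Both are max-plus scores, and they agree on $a^*b^*$. Merrill et al. (2020) show that the Hankel rank is already infinite there, so neither is a real rational series.

Yet $c_t$ is plainly a real recurrence followed by a ReLU. It chooses between two candidates, the whole string and the empty suffix. The score $c'_t$ chooses among all suffixes. We will see that this difference decides the matter.

### 3.2 Decodability and Ambiguity

**Definition 4.** A function $f$ is **decoded** from a recurrence $\mathbf c$ by $\delta$ if $f(w)=\delta(\mathbf c(w))$ whenever $f(w)$ is finite.

The decoder must be restricted, since a real WFSA can encode its whole input in one number. A decoder is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes every feedforward network built from arithmetic, roots and comparisons.

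**Theorem 5.** *For the score $f$ of a max-plus WFSA, the following are equivalent.*

- *(a) $f$ is finitely ambiguous.*
- *(b) A ReLU network decodes $f$ from a real rational recurrence.*
- *(c) A semialgebraic function decodes $f$ from a real rational recurrence.*
- *(d) There are finitely many polynomials $P_i(w,Y)$ in $Y$, with real rational series as coefficients, such that for each $w$ in the support some $P_i(w,\cdot)$ is nonzero and has $f(w)$ as a root.*

Facts (F3) and (F4) give (a)⇒(b), and (b)⇒(c) is immediate. For (c)⇒(d), write the graph of $\delta$ as a finite union of sets defined by equations and strict inequalities. At any point of such a set, one of its equations is nontrivial in the output variable, or else the graph would contain a vertical interval. Substituting $\mathbf c(w)$ gives the $P_i$.

The substance is (d)⇒(a), proved in Appendix C. The proof has two parts.

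1. At any cut of a string, a max-plus score is a prefix term plus a suffix term, in one of finitely many ways. We show that a root of a polynomial that splits like this at every cut is a tally. Hence $f$ meets one of finitely many tallies on every sufficiently generic grid of strings.
2. We pump such grids in prescribed directions. Since $f$ dominates every path score, this forces an optimal path to follow a convex combination of those tallies on a whole regular set.

The first part also settles the reverse direction. Call a decoder *piecewise affine* if there is a finite list of affine functions such that its value is always given by one of them, using only finite coordinates.

**Theorem 6.** *For a real rational series $F$, the following are equivalent: (a) $F$ is a tally; (b) $F$ is a max-plus score; (c) a piecewise affine function decodes $F$ from a max-plus rational recurrence.*

In particular, the recurrences that are rational over both semirings are exactly the vectors of tallies. The proof is in Appendix B.

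## 4 Consequences for Existing Neural Models

### 4.1 The Two-State Automaton $\mathscr B$

Over the max-plus semiring, the automaton $\mathscr B$ of Peng et al. (2018) computes
$$c_t=\max\{\phi(x_t)+c_{t-1},\ \mu(x_t)\},\qquad c_0=-\infty,\tag{1}$$
with $\phi,\mu:\Sigma\to\mathbb R$. For this unit we can treat a larger class of decoders.

**Proposition 7.** *If $\phi\le0$, then (1) is computed by a deterministic finite automaton. If $\phi\ge0$, it is a tally. If $\phi$ takes both signs, no feedforward network built from semialgebraic operations, $\exp$ and $\log$ decodes it from a real rational recurrence.*

The proof is in Appendix D. Peng et al. take $\phi$ to be the logarithm of a sigmoid, so a single layer of their max-plus model is finite-state. Allowing both signs takes the same unit beyond all real recurrences with such decoders. Setting $\mu=\max(\phi,0)$ gives:

**Corollary 8.** *No such network decodes the ReLU neuron $c'_t$ of Example 3 from a real rational recurrence.*

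This neuron is also the cell state of the saturated LSTM that Merrill et al. (2020, Theorem 2) prove non-rational over a field. Their separation therefore survives the addition of a decoder.

### 4.2 More than One Layer

By Theorem 5, every proof that a score is not finitely ambiguous is also a lower bound against real recurrences. For example, split a string over $\{a,b,c\}$ at the $c$'s, and sum $\max(|u|_a,|u|_b)$ over the blocks $u$. This max-plus score is not finitely ambiguous (Klimann et al., 2004, §3.5, up to adding the tally $|w|_c$).

Two real layers compute it. The first keeps the letter counts of the current block and the last symbol. The second sums the increments of the score, which are semialgebraic in the first layer's state.

**Corollary 9.** *Two real layers with a semialgebraic map between them compute a function that no single real layer with a semialgebraic decoder computes.*

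**Discussion.** These results concern exact computation at all lengths. Replacing each weight $\tau$ by $e^{\beta\tau}$, and decoding by $\beta^{-1}\log$, approximates any max-plus score with error $O(|w|/\beta)$. Beyond the case of $\mathscr B$, we do not know whether Theorem 5 extends to decoders with $\exp$ and $\log$. Our proof uses compactness and gives no bound on the ambiguity.

## 5 Related Work

**Weighted automata.** The closest precedent is the theorem of Lombardy and Mairesse (2006) that a series which is both max-plus and min-plus rational is unambiguous. Bell and Smertnig (2021) characterize unambiguous series over a field by their values. Integer rational series of linear growth are tallies (Schützenberger, 1962; Colcombet et al., 2023), which already implies Theorem 6 for integer-valued $F$. That result does not reach Theorem 5, where $f$ need not be real rational and the recurrence may grow exponentially. Chattopadhyay et al. (2021) give pumping conditions that are necessary for finite ambiguity, whereas condition (d) is necessary and sufficient.

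**Recurrent neural networks.** The decoder lower bounds of Merrill et al. (2020) concern saturated QRNNs, a small subclass of the real rational recurrences. Merrill et al. (2026) compare linear and nonlinear RNNs by their parallelizability. Our obstruction is of a different kind, since max-plus recurrences are themselves computed by parallel scans.

**Borrowed ideas.** The hyperstrings below are a way of handling profinite words (Almeida, 1994). The automaton on irreducible components in Lemma 10 follows Bell and Smertnig (2021). Lemma 11 is a reweighting argument used by Krob (1994) and Lombardy and Mairesse (2006). Kwapisz (2000) studies nonvanishing matrix products through Wedderburn theory, as Lemma 12 does. Lemma 15 ends with an easy case of the theorem of Marcinkiewicz (1939) on cumulants. Lemma 16 is a weak form of known expansions of max-plus matrix powers (Sergeev and Schneider, 2012).

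## 6 Conclusion

The real and max-plus semirings share exactly the tallies. A semialgebraic decoder lets a real recurrence recover finite maxima of tallies, and no other max-plus score. A max-plus layer therefore computes something new precisely when its score cannot be obtained by comparing boundedly many paths.

## Appendix A: Working near a Hyperstring

Fix a nonprincipal ultrafilter on $\mathbb N$. A **hyperstring** $\mathbf w$ is a sequence of strings. A statement about it holds if it holds for almost all terms. Cuts $\mathbf w=\mathbf{uv}$, positions and paths are chosen termwise.

A **neighborhood** of $\mathbf w$ is a regular language containing it. *Near $\mathbf w$* means for all strings in some neighborhood. Of a regular language and its complement, exactly one is a neighborhood. The concatenation of neighborhoods of $\mathbf u$ and $\mathbf v$ is a neighborhood of $\mathbf{uv}$. The labels of a neighborhood of a path form a neighborhood of its label.

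We use the following **compactness** principle. Given countably many conditions on a cut, position or path of $\mathbf w$, if every finite subset can be met, then all can be met at once. Indeed, in the $n$th term, meet the longest possible initial segment of the first $n$ conditions.

In Appendices A–C, *series* means rational series over $\mathbb C$. Let $O(\mathbf w)$ be the ring of series modulo those that vanish near $\mathbf w$.

**Lemma 10.** *$O(\mathbf w)$ is an integral domain.*

*Proof.* Suppose $gh=0$ on a neighborhood $L$. Write $g1_L$ and $h$ as linear forms in a row vector $v(w)$ with $v(wa)=v(w)M_a$. The Zariski closure of $\{v(w)\}$ has finitely many irreducible components, and each $M_a$ maps each component into a component. Choosing these targets gives a deterministic automaton whose state after $w$ is a component containing $v(w)$. One of the two forms vanishes on the component reached by $\mathbf w$. So $g$ or $h$ vanishes near $\mathbf w$. ∎

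Write $K(\mathbf w)$ for the fraction field. We regard a tuple as one string with fresh separators. A series on $m$-tuples is a finite sum of products $h_1(u_1)\cdots h_m(u_m)$, and every neighborhood of a tuple contains a product of neighborhoods. Hence
$$O(\mathbf u_1,\dots,\mathbf u_m)=O(\mathbf u_1)\otimes_{\mathbb C}\dots\otimes_{\mathbb C}O(\mathbf u_m).$$
By the properties of neighborhoods above, a nonzero element stays nonzero when pulled back along concatenation, along projection to some of the coordinates, or along the map from paths to labels.

**Lemma 11.** *If a tally $x$ is bounded above near $\mathbf w$, and $x(\mathbf w)\ge C$ for a real constant $C$, then $x$ is constant near $\mathbf w$.*

*Proof.* Restrict its automaton to a neighborhood where $x$ is bounded above, and remove useless states. No cycle then has positive weight. Let $\psi(q)$ be the best weight of a path from an initial state to $q$. Add $\psi(p)-\psi(q)$ to each transition $p\to q$, and compensate in the initial and final weights. All transitions now have weight at most $0$, so a path of score at least $C$ uses boundedly many negative ones. There are thus finitely many scores at least $C$, each taken on a regular language. One of these languages contains $\mathbf w$. ∎

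A finite set $X$ of tallies **escapes at $\mathbf w$** if no convex combination of $X$ is bounded above near $\mathbf w$. The empty set escapes. A **family** is a map
$$Z(n)=u_0\,y_1^{n_1}u_1\cdots y_r^{n_r}u_r,\qquad n\in\mathbb N^r.$$

**Lemma 12** (pumping). *Let $N$ be a neighborhood of $\mathbf w$, let $h$ be a series that is nonzero in $O(\mathbf w)$, and let $\mathcal X$ be a finite set of tallies. There are a family $Z$ with values in $N$ and an integer $d$ such that:*

- *(i) each $x(Z(n))$, $x\in\mathcal X$, is affine in $n$;*
- *(ii) if $X\subseteq\mathcal X$ escapes at $\mathbf w$, then all members of $X$ have positive slope in some common direction $\nu\in\mathbb N^r$;*
- *(iii) for every $q\ge1$, each box of side $d$ in $\mathbb N^r$ contains a point $n$ with $h(Z(qn))\ne0$.*

*Proof.* Replace $\mathbf w$ by its accepting path in a common unambiguous automaton for $\mathcal X$, and shrink $N$ to fix the first and last states. Up to constants, we may then assume $x(uv)=x(u)+x(v)$ for $x\in\mathcal X$. Replace $h$ by $h1_N$. Write $h=\ell\circ M$, where $M$ is a morphism into $d\times d$ matrices and $\ell$ is linear.

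*Step 1: where $h$ is nonzero.* Let $A$ be the span of all $M(w)$. By Wedderburn's principal theorem, $A=S\oplus J$. Here $J$ is an ideal with $J^d=0$, and the subalgebra $S$ is a direct sum of full matrix algebras $S_i$, whose units $e_i$ sum to $1$. Let $s_i(y)$ be the $S_i$-component of $M(y)$. It is multiplicative in $y$. Put $F_i=\{y:s_i(y)\ne0\}$.

Expand each letter's matrix into its components. This shows that every $w$ with $h(w)\ne0$ lies in a set
$$F_{i_0}a_1F_{i_1}\cdots a_kF_{i_k},\quad\text{where } k<d \text{ and } \ell(Ae_{i_0}A\cdots Ae_{i_k}A)\ne0.\tag{2}$$
There are finitely many such sets, so one of them meets every neighborhood of $\mathbf w$. Fix it.

*Step 2: if an additive $x$ is bounded above on $F_i$, it is bounded above on a regular superset of $F_i$.* The spaces $V_c=\mathrm{span}\{s_i(y):x(y)\ge c\}$ form a finite decreasing chain from $S_i$ to $0$, and $V_c\,s_i(a)\subseteq V_{c+x(a)}$. Take the members of the chain as states, starting at $S_i$. On reading $a$, move from $V$ to the smallest member $V'$ containing $Vs_i(a)$. The state after $y$ contains $s_i(y)$, so it is nonzero for $y\in F_i$.

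For nonzero $V$, put $c(V)=\sup\{c:V_c=V\}$, which is finite. Each transition between nonzero states satisfies $c(V')\ge c(V)+x(a)$. So $x$ is bounded above on the strings that end in a nonzero state.

A regular language meeting every neighborhood of $\mathbf w$ is itself a neighborhood. Hence an additive $x$ that is bounded above on each $F_{i_j}$ in (2) is bounded above near $\mathbf w$.

*Step 3: choosing the loops.* Let $X$ escape, and let $x$ be a convex combination of $X$. By Step 2, $x$ is unbounded above on some $F_{i_j}$. The trace form on $S_{i_j}$ is nondegenerate. So each string of $F_{i_j}$ can be extended, by a string from a fixed finite spanning set, to have nonzero trace in $S_{i_j}$. We obtain a *loop* $y$ with $x(y)>0$ and $s_{i_j}(y)$ not nilpotent.

The simplex is compact, so finitely many loops serve all convex combinations of $X$. By the minimax theorem, some nonnegative integer combination $\nu$ of these loops has $\sum_y\nu_yx(y)>0$ for every $x\in X$. Collect the loops for all escaping $X$, and list them as $y_1,\dots,y_r$ in order of $j$.

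*Step 4: connecting the loops.* Choose $p\ge d$ so that each $y_t^p$ is idempotent in the syntactic monoid of $N$. The two-sided ideal $I_t$ generated by $M(y_t^p)$ contains the corresponding $e_{i_j}$ modulo $J$. It therefore contains $e_{i_j}=e_{i_j}^d$. By (2), $\ell$ is nonzero on $I_1\cdots I_r$. So there are strings $u_t$ for which
$$Z(n)=u_0\,y_1^{p(1+n_1)}u_1\cdots y_r^{p(1+n_r)}u_r$$
has $h(Z(0))\ne0$. Then $Z(0)\in N$, and idempotence puts every $Z(n)$ in $N$. Claims (i) and (ii) follow.

Since $p\ge d$, the matrix $M(y_t^p)$ is invertible on its image. So in each coordinate, $h(Z(qn))$ satisfies a linear recurrence of order at most $d$ with nonzero constant term. If it vanished on a box of side $d$, it would vanish at $n=0$. This proves (iii). ∎

## Appendix B: Proof of Theorem 6

In this appendix tallies may be complex, meaning that their real and imaginary parts are tallies.

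A real partial function $F$ is **split** if there are finitely many pairs of functions $(\alpha_q,\beta_q)$ such that every defined value $F(uv)$ equals $\alpha_q(u)+\beta_q(v)$ for some $q$. A max-plus score is split by its forward and backward scores. A piecewise affine function of several max-plus scores is split too: let $q$ record the affine piece and one state for each score used.

Given pieces $\mathbf w=\mathbf u_1\cdots\mathbf u_m$ and an integer $T$, a **grid** is an array of strings $(u_{j,t})$, for $j\le m$ and $t\le T$. Its *strings* are $w_\sigma=u_{1,\sigma_1}\cdots u_{m,\sigma_m}$ for $\sigma\in[T]^m$. Let $\mathbf z$ be the grid with $u_{j,t}=\mathbf u_j$ for all $t$.

**Proposition 13.** *Let $F$ be split and defined near $\mathbf w$. Suppose $P(w,F(w))=0$ near $\mathbf w$, with $P$ nonzero in $O(\mathbf w)[Y]$. Choose a tally for each root of $P$ in $O(\mathbf w)$ that is represented by one, and let $G$ be the finite set of their real parts. Then there are pieces, an integer $T$, and a series $h$ nonzero in $O(\mathbf z)$, such that every grid with $h\ne0$ has a string $w$ with $F(w)=g(w)$ for some $g\in G$.*

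Two lemmas prepare the proof. At a cut $\mathbf w=\mathbf{uv}$, write $u,u',v,v'$ for the variables of $K(\mathbf u,\mathbf u,\mathbf v,\mathbf v)$. Call $\gamma\in K(\mathbf w)$ **separable** if, in this field and at every cut,
$$\gamma(uv)+\gamma(u'v')=\gamma(uv')+\gamma(u'v).\tag{3}$$

**Lemma 14.** *Let $a_1,\dots,a_k,b$ be series with $b\ne0$ in $O(\mathbf w)$. There is a neighborhood $L$ of $\mathbf w$ such that every separable polynomial $\gamma$ in the $a_i/b$ agrees with a tally on $\{w\in L:b(w)\ne0\}$.*

*Proof.* Write the given series as linear forms in one matrix morphism $M$. Call a neighborhood $U$ of a hyperstring *minimal* if the Zariski closure of $M(U)$ is minimal among its neighborhoods. These exist by Noetherianity, and shrinking one does not change the closure. So a polynomial identity in the matrices that holds near a tuple holds on every product of minimal neighborhoods.

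*Cuts.* For each cut, choose a box $B=U\times V$ of minimal neighborhoods. Form the bipartite graph joining $u\in U$ to $v\in V$ when $b(uv)\ne0$. By Lemma 10, any finitely many non-isolated vertices of $U$ have a common neighbor. Hence the non-isolated part is connected, and every cycle is a sum of 4-cycles. By (3), the alternating sum of $\gamma$ around each cycle vanishes. So there are functions with
$$\gamma(uv)=\alpha_B(u)+\beta_B(v)\qquad\text{for }(u,v)\in B,\ b(uv)\ne0.$$
By compactness, finitely many boxes cover all cuts of $\mathbf w$. Let $B(u,v)$ be the first of them containing $(u,v)$.

*Positions.* For each position $\mathbf w=\mathbf u a\mathbf v$, choose minimal neighborhoods $U,V$ so small that $B=B(u,av)$ and $B'=B(ua,v)$ are defined and constant on $U\times V$. When $b(uav)\ne0$,
$$\alpha_{B'}(ua)-\alpha_B(u)=\beta_B(av)-\beta_{B'}(v).$$
The corresponding graph is connected as before, so both sides equal a constant. Finitely many triples $(U,a,V)$ cover all positions of $\mathbf w$. Let $c_i$ be the constant of the $i$th triple.

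Let $L$ consist of the strings whose positions are all covered, and for which $B(\varepsilon,w)$ and $B(w,\varepsilon)$ are the same as for $\mathbf w$. This is a neighborhood, and it does not depend on $\gamma$. For $w\in L$ with $b(w)\ne0$, telescoping gives
$$\gamma(w)=c_0+\sum_i c_iN_i(w),$$
where $c_0$ is constant and $N_i$ counts the positions whose first covering triple is the $i$th. Each $N_i$ is a tally: an unambiguous automaton tracks the regular conditions on the prefix, and guesses and verifies those on the suffix. ∎

**Lemma 15.** *Let $Q\in O(\mathbf w)[Y]$ have degree $k\ge1$ and no tally root. Suppose it is irreducible over $K(\mathbf u,\mathbf v)$ at every cut. Then at some cut,*
$$\Phi=\prod(\gamma_{uv}+\gamma_{u'v'}-\gamma_{uv'}-\gamma_{u'v})$$
*is nonzero in $K(\mathbf u,\mathbf u,\mathbf v,\mathbf v)$. The product ranges over all choices of a root $\gamma_s$ of each of the four polynomials $Q(s,Y)$.*

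By symmetry, $\Phi$ is a polynomial in the coefficients of these four polynomials, divided by powers of their leading coefficients.

*Proof.* Let $b$ be the leading coefficient of $Q$. Define the cumulants of its roots by
$$\log\Big(\frac1k\sum_{i=1}^k e^{\gamma_it}\Big)=\sum_{j\ge1}\kappa_j\frac{t^j}{j!}.$$
Each $\kappa_j$ is a polynomial in the coefficients of $Q/b$, and $\kappa_1$ is the mean. For $j\ge2$, $\kappa_j$ is homogeneous of degree $j$ in the centered roots $\gamma_i-\kappa_1$.

Suppose $\Phi=0$ at every cut. At each cut, some four roots then satisfy
$$\gamma_{uv}+\gamma_{u'v'}=\gamma_{uv'}+\gamma_{u'v}.\tag{4}$$
Let $E$ and $E'$ be the splitting fields of $Q(uv,Y)$ and $Q(u'v',Y)$ over their respective copies of $K(\mathbf u,\mathbf v)$. Since $\mathbb C$ is algebraically closed, $E\otimes_{\mathbb C}E'$ is a domain. So the Galois group of their compositum over $K(\mathbf u,\mathbf u,\mathbf v,\mathbf v)$ is the product of the two groups, each transitive on its roots.

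Apply to (4) a uniformly random automorphism of the splitting field of all four polynomials. The two roots on the left become independent and uniform. By the same argument, so do the two on the right. Cumulants add over independent sums, so every $\kappa_j$ is separable. By Lemma 14, all of them agree with tallies on one set $\{w\in L:b(w)\ne0\}$.

We claim that $\kappa_2,\dots,\kappa_k$ are constant in $K(\mathbf w)$. Suppose some such $\kappa_j$ is not. By Lemma 11, the real or imaginary part of its tally, with a suitable sign, escapes. Lemma 12 then gives arbitrarily long $w\in L$ with $b(w)\ne0$ and $|\kappa_j(w)|\ge\epsilon|w|$, for a fixed $\epsilon>0$.

Let $R(w)$ be the largest modulus of a centered root. Along these strings, $R\to\infty$ and $|w|=O(R^k)$. On a subsequence, the centered roots divided by $R$ converge to numbers $z_1,\dots,z_k$ of mean $0$ and largest modulus $1$. Every cumulant is $O(|w|)$, so the cumulants of the $z_i$ of order above $k$ vanish. Thus
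$$\frac1k\sum_i e^{z_it}=e^{p(t)}$$
for a polynomial $p$ with $p(0)=p'(0)=0$. The left side has exponential type, which forces $p=0$. Then all $z_i$ are $0$, a contradiction.

By Newton's identities, $\kappa_2,\dots,\kappa_k$ determine the centered roots, which are therefore complex constants. So $\kappa_1$ plus a constant is a root of $Q$. This is a tally root, contrary to assumption. ∎

*Proof of Proposition 13.* Write $P=Q\prod_i(Y-g_i)$, where the $g_i$ are the chosen tallies, with multiplicity, and $Q$ has no tally root. It suffices to find $h$ such that every grid with $h\ne0$ has a string with $Q(w,F(w))\ne0$, inside a neighborhood where these identities hold. At that string $F$ equals some $g_i$, and hence its real part.

Choose pieces of $\mathbf w$ that maximize the number of irreducible factors of $Q$ over $K(\mathbf u_1,\dots,\mathbf u_m)$. This number is at most $\deg Q$. Insert a marker at each of these cuts, to be ignored by $F$ and $Q$, and work with the marked hyperstring. Clearing denominators,
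$$cQ=c'Q_1\cdots Q_s,\qquad c,c'\ne0,$$
where each $Q_i$ remains irreducible under every further cut.

No $Q_i$ has a tally root. Indeed, suppose $g$ were one on a neighborhood $N$ with a fixed number of markers. Evaluating $g$ on the lexicographically first marking of $w$ in $N$ would give a tally root of $Q$ near the unmarked $\mathbf w$.

Lemma 15 now gives a cut and a nonzero $\Phi_i$ for each $Q_i$. Form new pieces using all these cuts, and the cuts on both sides of each marker. Let $h$ be the product of the following series on grids:

- $c'$ and the leading coefficients of the $Q_i$, at every $w_\sigma$;
- the numerator of each $\Phi_i$, at the prefixes and suffixes of every pair $w_\sigma,w_{\sigma'}$ with $\sigma,\sigma'$ different in all coordinates;
- the indicator of a neighborhood of $\mathbf z$ on which all the identities above hold and each marker piece is just the marker.

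Each factor is nonzero in $O(\mathbf z)$, so $h$ is nonzero by Lemma 10.

Suppose a grid has $h\ne0$ and $Q(w_\sigma,F(w_\sigma))=0$ for all $\sigma$. Color $\sigma$ by an index $i$ with $Q_i(w_\sigma,F(w_\sigma))=0$, together with an index $q$ that splits $F(w_\sigma)$ at the cut of $Q_i$. The number of colors does not depend on $T$. For large $T$, repeated use of the pigeonhole principle gives a monochromatic $2\times\dots\times2$ subgrid.

Cut two opposite corners of this subgrid at the cut of $Q_i$, as $uv$ and $u'v'$. The values of $F$ at $uv$, $u'v'$, $uv'$ and $u'v$ are roots of $Q_i$ at those strings, and they satisfy (4). So $\Phi_i$ vanishes there, contradicting $h\ne0$.

Finally, delete the constant marker pieces to return to the original alphabet. ∎

*Proof of Theorem 6.* Only (c)⇒(a) needs proof. Under (c), $F$ is split. For any hyperstring $\mathbf w$, apply Proposition 13 with $P=Y-F$. Some grid has $h\ne0$, so $G$ is nonempty, and $F$ agrees with a tally near $\mathbf w$.

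Enumerate the regular languages on which $F$ agrees with a tally. If no finitely many covered all strings, choosing $w_n$ outside the first $n$ would give a hyperstring lying in none of them. So finitely many cover, and $F$ is a tally by (F1). ∎

## Appendix C: Proof of Theorem 5

Tallies are real again. Fix a max-plus WFSA with score $f$.

**Lemma 16.** *For every family $W$ in the support of $f$, there are $q$ and $n_0$ such that $f(W(qn))$ is a maximum of finitely many affine functions on $\{n:\text{all }n_i\ge n_0\}$.*

*Proof.* It suffices to treat the entries of the powers of one $s\times s$ max-plus matrix. Put $q=s!$. From an optimal walk, delete simple cycles for as long as this leaves the set of visited vertices unchanged. The remainder has bounded length, since a long stretch with no first visit contains a deletable cycle.

Exchange copies of the deleted cycles, in batches of total length $q$, for the deleted cycle of best mean weight. This shows that some optimal walk of length $qn$ consists of a walk of bounded length together with copies of one simple cycle touching it. The cycle's length divides the length of that bounded walk. Conversely, each of the finitely many such pairs gives, for all large $n$, a walk of length $qn$ whose weight is affine in $n$. ∎

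Now assume (d), and let $\mathbf w$ be a hyperstring in the support. The $P_i$ that are zero in $O(\mathbf w)[Y]$ vanish identically near $\mathbf w$. So the product $P$ of the others is nonzero and satisfies $P(w,f(w))=0$ near $\mathbf w$. Proposition 13 supplies $G$, pieces $\mathbf u_j$, an integer $T$ and a series $h$.

For $g\in G$ and $H\subseteq G$, write $g-H=\{g-g':g'\in H\}$. Call $g$ **attained** if, for every $H$ such that $g-H$ escapes at $\mathbf w$, every neighborhood $L$ and every constant $C$, some $w\in L$ satisfies
$$f(w)\ge g(w)\quad\text{and}\quad g(w)-g'(w)>C\ \text{ for all }g'\in H.\tag{5}$$
Let $G_0$ be the set of attained tallies. For each $g\notin G_0$, fix $H_g$, $L_g$ and $C_g$ witnessing the failure.

Say that $H\subseteq G$ **dominates** if, for every accepting path $\boldsymbol\pi$ on $\mathbf w$, there is a convex combination $\bar g$ of $H$ with $\mathrm{wt}-\bar g$ bounded above near $\boldsymbol\pi$. Here $\bar g$ is evaluated on the label of the path.

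**Step 1: $G_0$ dominates.** Otherwise $\{\mathrm{wt}-g:g\in G_0\}$ escapes at some accepting path $\boldsymbol\pi$ on $\mathbf w$. Cut $\boldsymbol\pi$ along the pieces $\mathbf u_j$, and let $\mathbf p$ be the grid of paths with $T$ copies of each piece. On some neighborhood $N$ of $\mathbf p$, every concatenation $\pi_\sigma$ is an accepting path whose label $w_\sigma$ lies in all the $L_g$. Consider these sets of tallies on grids of paths:
$$X_0=\{\mathrm{wt}(\pi_\sigma)-g(w_\sigma):\sigma\in[T]^m,\ g\in G_0\},$$
$$X_{g,\sigma}=\{(g-g')(w_\sigma):g'\in H_g\}\qquad(g\notin G_0).$$

Each of them escapes at $\mathbf p$. To see this, restrict a convex combination that is bounded above to grids in which all $T$ copies of each piece are equal. The result is a convex combination of $\{\mathrm{wt}-g:g\in G_0\}$ bounded above near $\boldsymbol\pi$, or one of $g-H_g$ bounded above near $\mathbf w$. Both are excluded.

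Apply Lemma 12 at $\mathbf p$, with $h$ evaluated on labels, to these tallies and all the $g(w_\sigma)$. The loops contain no separators, so we obtain families $w_\sigma(n)$. After rescaling $n$, Lemma 16 makes each $f(w_\sigma(n))$ a maximum of finitely many affine functions for large $n$.

By (ii), there are arbitrarily large boxes of such $n$ on which every member of $X_0$ is positive. By (iii), a fixed positive fraction of their points have $h\ne0$. At each of these points, Proposition 13 gives $\sigma$ and $g\in G$ with $f(w_\sigma)=g(w_\sigma)$. This $g$ is not in $G_0$, because $f(w_\sigma)\ge\mathrm{wt}(\pi_\sigma)$, which exceeds every member of $G_0$ there.

Finitely many hyperplanes cannot contain a fixed positive fraction of arbitrarily large boxes. So for some $\sigma$ and some $g\notin G_0$, the affine function $g(w_\sigma(n))$ is identical to one of the affine functions in the maximum for $f(w_\sigma(n))$. Hence
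$$f(w_\sigma(n))\ge g(w_\sigma(n))\quad\text{for all large }n,$$
including those outside the boxes. Now move $n$ far in the direction that (ii) provides for $X_{g,\sigma}$. This gives a string in $L_g$ satisfying (5) for $H_g$ and $C_g$, a contradiction.

Choose an inclusion-minimal dominating set $G_1\subseteq G_0$. It is nonempty, since $\mathbf w$ has an accepting path.

**Step 2: $f\ge g$ near $\mathbf w$, for every $g\in G_1$.** Put $H=G_1\setminus\{g\}$. The set $g-H$ escapes at $\mathbf w$. Otherwise $g$ would be at most a constant plus a convex combination of $H$ near $\mathbf w$, and $H$ would dominate.

Since $g$ is attained, we can choose $w'_n$ in the first $n$ neighborhoods of $\mathbf w$ satisfying (5) with $C=n$. The resulting hyperstring $\mathbf w'$ has the same neighborhoods as $\mathbf w$. Let $\boldsymbol\pi'$ be an optimal path on it. The labels of any neighborhood of $\boldsymbol\pi'$ form a neighborhood of $\mathbf w$. So, by compactness, some accepting path on $\mathbf w$ has the same neighborhoods as $\boldsymbol\pi'$.

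Domination therefore gives a convex combination $\bar g$ of $G_1$ with $\mathrm{wt}-\bar g\le C$ near $\boldsymbol\pi'$. Thus
$$g(\mathbf w')\le f(\mathbf w')=\mathrm{wt}(\boldsymbol\pi')\le\bar g(\mathbf w')+C.$$
As $g-g'$ tends to infinity along $\mathbf w'$ for each $g'\in H$, the combination $\bar g$ must be $g$ itself. By Lemma 11, $\mathrm{wt}-g$ is a nonnegative constant on a neighborhood of $\boldsymbol\pi'$ consisting of accepting paths. Its labels form a neighborhood of $\mathbf w$ on which $f\ge g$.

Call a regular set of accepting paths **functional** if any two of its paths with the same label have the same score.

**Step 3: an optimal path $\boldsymbol\pi$ on $\mathbf w$ has a functional neighborhood.** Take a convex combination $\bar g$ of $G_1$ with $\mathrm{wt}-\bar g$ bounded above near $\boldsymbol\pi$. By Step 2, $\mathrm{wt}(\boldsymbol\pi)=f(\mathbf w)\ge\bar g(\mathbf w)$. By Lemma 11, $\mathrm{wt}-\bar g$ is constant near $\boldsymbol\pi$. There the score depends only on the label.

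**Step 4: conclusion.** Enumerate the functional sets. Suppose that for each $n$, some $w_n$ in the support has no optimal path in the first $n$ of them. Then the hyperstring $(w_n)$ contradicts Step 3. So finitely many functional sets contain an optimal path for every string in the support. By (F2), each yields an unambiguous WFSA whose score is at most $f$. Their disjoint union is finitely ambiguous and computes $f$. ∎

## Appendix D: Proof of Proposition 7

If $\phi\le0$, then $c_t$ is at least $\min\mu$, and it equals a value of $\mu$ plus a sum of values of $\phi$. It therefore takes finitely many values, which serve as states.

If $\phi\ge0$, put $s_i=\sum_{j\le i}\phi(x_j)$. Then $c_t=s_t+\max_{i\le t}(\mu(x_i)-s_i)$. Once $s_i$ exceeds $\max\mu-\min\mu+\max\phi$, no later term beats the first. So a finite automaton computes the maximum, and $c_t$ is a tally.

Now let $\phi(a)>0>\phi(b)$. Suppose the score equals $\delta(M(w))$, for a real matrix morphism $M$ and a network $\delta$ as in the statement. Then $\delta$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use cell decomposition and the fiber dimension formula for definable sets (van den Dries, 1998, Chapters 3–4).

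*Interpolation.* For a suitable $p$, the vector $\zeta_a$ of phases of the nonzero eigenvalues of $M(a)^p$ generates a dense subgroup of a connected compact torus $T_a$, and likewise for $b$. By the Jordan form, $M(a)^{pn}=E_a(\zeta_a^n,n)$ for large $n$, where $E_a$ is real analytic and definable on $T_a\times\mathbb R$. Define $E_b$ in the same way.

Let $z$ be a string with $M(z)$ of least rank, and let $V$ be its row space. On the connected manifold $\Theta=(T_b\times\mathbb R)\times(T_a\times\mathbb R)$, put
$$C(\theta)=E_bE_aM(z),\qquad \Pi_k(\theta_1,\dots,\theta_k)=M(z)\,C(\theta_1)\cdots C(\theta_k).$$
Let $t$ be the last real coordinate of $\theta_k$.

*The matrix does not determine $t$.* The rows of $\Pi_k$ lie in $V$, and $C(\theta)$ maps $V$ into $V$. By minimality of the rank, $C(\theta)$ is invertible on $V$ at points that come from strings. By analyticity, it is so on a dense open set. Hence the generic rank $r_k$ of the derivative of $\Pi_k$ is nondecreasing in $k$. It is also bounded, so we can fix $k$ with $r_k=r_{k-1}$.

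On a dense open set, $\Pi_k$ then has constant rank, and $\partial_t\Pi_k$ is a combination of derivatives in $\theta_1,\dots,\theta_{k-1}$. By the constant rank theorem, $t$ is nowhere locally constant on the fibers of $\Pi_k$ in this set.

*The decoder would determine $t$.* Consider the strings
$$z\,b^{pm_1}a^{pn_1}z\cdots b^{pm_k}a^{pn_k}z.$$
With the earlier exponents fixed, a large $m_k$ resets (1) to $\mu(b)$. For large $n_k$, the final score is then $p\phi(a)n_k+C_0$, where $C_0$ is independent of all the exponents. Let $D\subseteq\Theta^k$ be the definable set where
$$\delta\circ\Pi_k=p\phi(a)\,t+C_0.$$

Any definable subset of $T_a\times\mathbb R$ that contains $(\zeta_a^n,n)$ for all large $n$ has nonempty interior. Otherwise, over some open subset of $T_a$, it would consist of finitely many graphs of bounded functions, while $\zeta_a^n$ visits that open set infinitely often. The same holds for $b$.

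Apply this to the $2k$ factors in turn, from last to first, using the fiber dimension formula. It follows that $D$ has nonempty interior. On that interior $t$ is a function of $\Pi_k$, contradicting what we showed about the fibers. ∎
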